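# High Probability Stationarity without Smoothness for Stochastic Convex Optimization with Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many samples are needed to find a point at which a convex population risk has a small gradient? In dimension two and above, the known bounds grow with the smoothness constant, and Foster et al. (2019) asked whether smoothness is needed at all. We answer this question. In every finite dimension $d$ it is not needed. If the gradient noise has a bounded $\alpha$-th moment for some $\alpha\in(1,2]$, then a clipped and randomly tilted empirical risk minimizer has, with probability $1-\delta$, a population subgradient of norm $\mathcal O(\sigma((d+\log\frac1\delta)/n)^{(\alpha-1)/\alpha})$. The bound involves no smoothness constant, Lipschitz constant or radius, and it holds for all monotone problems, including convex-concave games. For dimension-free bounds, smoothness is needed: we prove that a logarithmic dependence on it is unavoidable. We also extend the upper bound to weakly convex losses.

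## 1 Introduction

Many learning problems ask for a parameter at which the gradient of a population risk $F(w)=\mathbb E_z f(w;z)$ is small. In the dual of a constrained problem, for example, the gradient measures constraint violation. A small excess risk does not give a small gradient unless $F$ is smooth. For $F(w)=|w|$, only the exact minimizer has a subgradient of norm below one.

Foster et al. [9] studied the sample complexity of this task for convex losses, with a learner that sees each sampled loss in full. Suppose that $F$ is $L$-smooth, has a minimizer of norm at most $R$, and has gradient noise of variance $\sigma^2$. They proved that the number of samples needed to reach gradient norm $\epsilon$ lies between

$$\Omega\Big(\frac{\sigma^2}{\epsilon^2}\Big)\qquad\text{and}\qquad\mathcal O\Big(\frac{\sigma^2}{\epsilon^2}\log^3\frac{LR}{\epsilon}\Big).$$

They removed the dependence on $L$ in dimension one, and left open whether it can be removed in general.

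The usual tools fail on this question. Empirical subdifferentials need not converge uniformly [17], and an empirical risk minimizer can be non-stationary for the population at every sample size [2].

Our starting point is the analysis of clipped methods by Li and Liu [12]. They clip gradients at a level $\tau$ and apply a Bernstein-type inequality whose variance term is absorbed by the gradient norm being bounded. They then confine the output to a ball, on which empirical and population gradients are compared. We follow this plan, with one essential change. Their comparison uses uniform convergence and pays a factor $LR$. We instead tilt the empirical problem at random. The density of the solution then contains a Jacobian determinant, which is a nonnegative function of degree at most $d$ in the samples. We show that Bernstein's inequality survives such a change of measure at a cost of $e^{\mathcal O(d)}$, however large the Jacobian is.

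This gives three results.

- In dimension $d$, $\mathcal O((d+\log\frac1\delta)(\sigma/\epsilon)^{\alpha/(\alpha-1)})$ samples suffice for arbitrary convex losses, and more generally for monotone problems (Theorem 5).
- In high dimension, $\Omega((\sigma/\epsilon)^{\alpha/(\alpha-1)}\log(LR/\epsilon))$ samples are necessary (Theorem 7).
- For non-smooth weakly convex losses, the upper bound holds with one extra logarithm (Theorem 9).

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results and Section 5 concludes. The lemmas are collected in Section 6, and all proofs are in the Appendix.

## 2 Related Work

**Stationarity of the Population Risk.** Uniform convergence of gradients for smooth losses is studied in [10, 11, 13]. Recursive regularization [1] gives the dimension-free bound of [9] and its private counterpart in [3]. For non-smooth losses, quantitative results usually relax the criterion, through the Moreau envelope [7], the distance between subdifferential graphs [8], or Goldstein stationarity [5]. These criteria do not bound the subdifferential at the returned point. Areces, Duchi and Sommers [2] study the unrelaxed criterion for convex losses, as we do. To our knowledge, no sample bound for it that is uniform over convex losses and distributions was known for any $d\ge2$.

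**Clipping and Perturbation.** Clipping under a bounded $\alpha$-th moment is analyzed in [6, 12, 18]. Rescaling each gradient can destroy convexity [16]. We therefore clip through the classical Pasch–Hausdorff envelope [15] and its analogue for operators.

Random linear tilts are used for privacy by Chaudhuri, Monteleoni and Sarwate [4]. We borrow their noise law and their change of variables, which is a form of the Kac–Rice formula. Their analysis bounds the Jacobian through smoothness. Ours uses only its sign and its degree. The resampling operator in Lemma 15 is the standard noise operator [14].

## 3 Preliminaries

### 3.1 Notations

The sample $S=(z_1,\dots,z_n)$ is drawn i.i.d. from a distribution on a standard Borel space $\mathcal Z$. Measures are completed, and routine measurability checks are omitted. We write $\|\cdot\|$ for the Euclidean norm and $B_R$ for the closed ball of radius $R$ around the origin. Constants hidden in sample complexities may depend on $\alpha$.

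A map $g:\mathbb R^d\to\mathbb R^d$ is *monotone* if $\langle g(w)-g(u),w-u\rangle\ge0$ for all $w,u$. It may be discontinuous. Its unique maximal monotone extension is

$$[g](w)=\{v:\ \langle v-g(u),w-u\rangle\ge0\ \text{ for all }u\}.$$

If $g$ selects subgradients of a convex function $f$, then $[g]=\partial f$.

We are given a measurable map $g:\mathbb R^d\times\mathcal Z\to\mathbb R^d$. Its mean and the *residual* are

$$\bar g(w)=\mathbb E_z\,g(w;z),\qquad \operatorname{res}(w)=\operatorname{dist}\big(0,[\bar g](w)\big).$$

### 3.2 Assumptions

**Assumption 1.** Each $g(\cdot;z)$ is monotone, and $\inf_w\operatorname{res}(w)=0$.

**Remark 2.** Suppose that the losses are convex, $g(w;z)\in\partial f(w;z)$, and $F$ is finite and bounded below. Then Assumption 1 holds by Ekeland's principle, and $\operatorname{res}(w)=\operatorname{dist}(0,\partial F(w))$. The assumption also covers convex-concave losses whose mean has a saddle point, with $g\in\partial_xf\times\partial_y(-f)$.

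**Assumption 3.** There are $\alpha\in(1,2]$ and $\sigma>0$ such that $\mathbb E_z\|g(w;z)-\bar g(w)\|^\alpha\le\sigma^\alpha$ for all $w$.

**Remark 4.** For $\alpha=2$ this is the noise model of [9]. For $\alpha<2$ the variance may be infinite. The mean $\bar g$ may be unbounded.

## 4 Main Results

Section 4.1 gives the estimator and its guarantee. Section 4.2 gives the lower bound, and Section 4.3 treats non-convex losses.

### 4.1 Convex and Monotone Problems with Clipping

Call a monotone map $g$ *$\tau$-usable* if $[g]$ takes some value of norm less than $\tau$. For such a map, define

$$\mathcal C_\tau g(w)=\big\{v\in B_\tau:\ v\in[g](w-tv)\text{ for some }t\ge0\text{ with }t(\tau-\|v\|)=0\big\}.\tag{1}$$

Otherwise set $\mathcal C_\tau g\equiv\{0\}$. If $[g]=\partial f$ is usable, then $\mathcal C_\tau g$ is the subdifferential of $w\mapsto\min_u\{f(u)+\tau\|w-u\|\}$.

Throughout, we use the parameters

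$$D=d+\log\frac3\delta,\quad \tau=\sigma\Big(\frac nD\Big)^{1/\alpha},\quad \beta=\sigma^\alpha\tau^{1-\alpha}=\frac{\tau D}{n},\quad \theta=\frac1{1280},\quad\lambda=\frac{50\beta}{\theta}.\tag{2}$$

We also use the strictly monotone map $r(w)=\lambda w/\sqrt{1+\|w\|^2}$.

> **Algorithm 1: Tilted Empirical Solution with Clipping**
>
> **Input:** sample $S$ and parameters $\sigma,\alpha,\delta$.
>
> 1. Draw $b\in\mathbb R^d$, independently of $S$, from the density $\nu(b)\propto\exp(-\theta n\|b\|/\tau)$.
> 2. Return the solution $\hat w$ of $\ b\in r(w)+\frac1n\sum_{i=1}^n\mathcal C_\tau g(\cdot;z_i)(w)$. Return $0$ if there is none.

By strict monotonicity there is at most one solution. For convex losses, Step 2 is the convex program

$$\min_{w,(u_i)}\ \frac1n\sum_{i\text{ usable}}\big(f(u_i;z_i)+\tau\|w-u_i\|\big)+\lambda\sqrt{1+\|w\|^2}-\langle b,w\rangle .$$

**Theorem 5.** *Let Assumptions 1 and 3 hold, let $\delta\in(0,1)$ and $n\ge1200D/\theta$, and put $C=150/\theta$. With probability at least $1-\delta$, Algorithm 1 satisfies*

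$$\operatorname{res}(\hat w)\le C\sigma\Big(\frac{d+\log(3/\delta)}{n}\Big)^{\frac{\alpha-1}{\alpha}}.$$

*In particular, for $\epsilon\le\sigma$, any $n\ge D(C\sigma/\epsilon)^{\alpha/(\alpha-1)}$ gives $\operatorname{res}(\hat w)\le\epsilon$ with this probability.*

**Remark 6.** For convex losses with finite variance, Theorem 5 finds a point with $\operatorname{dist}(0,\partial F(\hat w))\le\epsilon$ from $\mathcal O((d+\log\frac1\delta)\sigma^2/\epsilon^2)$ samples. Thus smoothness is unnecessary in every finite dimension. If all $\epsilon$-stationary points lie on a kink of $F$, the estimator lands exactly on that kink.

Like the question in [9], the theorem concerns samples, and it assumes that Step 2 is solved exactly. We have not optimized the constants.

The main step of the proof is Lemma 16. For smooth clipped maps, it bounds the sampling error at the data-dependent point $\hat w$ by $V(\hat w)/(8\tau)+\mathcal O(\beta)$, where $V$ is the second moment of the clipped gradient. Lemma 14 bounds $V$ by the norm of the clipped mean, so this term can be absorbed. Neither bound involves derivatives, so we can pass to non-smooth limits.

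### 4.2 A Lower Bound

**Theorem 7.** *Let $\alpha\in(1,2]$, $\delta\le1/8$, $6\epsilon\le\sigma$ and $3\epsilon\le LR$. Put $k=\min\{d,\lfloor(LR/(3\epsilon))^2\rfloor\}$. Consider the problems on $\mathbb R^d$ with differentiable convex losses satisfying Assumption 3, for which $F$ is $L$-smooth and has a minimizer in $B_R$. Any learner that achieves $\|\nabla F(\hat w)\|\le\epsilon$ with probability $1-\delta$ on all these problems needs*

$$n\ge\Big(\frac{\sigma}{6\epsilon}\Big)^{\frac\alpha{\alpha-1}}\max\Big\{\frac12\log_2k,\ \log\frac1{2\delta}\Big\}.$$

**Remark 8.** For $\alpha=2$ and large $d$, the bound is $\Omega(\sigma^2\epsilon^{-2}\log(LR/\epsilon))$. By Markov's inequality it also applies to guarantees in expectation. Hence the dependence on $L$ cannot be removed from the dimension-free bound of [9]. A lower bound of this order is proved in [9] for first-order oracles, whereas ours allows full access to every sampled loss.

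For fixed $d$, Theorems 5 and 7 match in $\sigma$, $\epsilon$ and $\delta$. Letting $L\to\infty$ shows that Theorem 5 must depend on $d$.

### 4.3 Weakly Convex Problems with Clipping

A function $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex. Its subdifferential at $w$ is that of this convex function minus $\rho w$. Every $\rho$-smooth function is $\rho$-weakly convex.

**Theorem 9.** *Let each $f(\cdot;z)$ be $\rho$-weakly convex, with a subgradient selection satisfying Assumption 3. Suppose that $F$ is finite, $F(0)-\inf F\le\Delta$ and $\epsilon\le\sigma$. If*

$$n\ge\Big(d+d\log\Big(1+\frac{2\rho\Delta}{\epsilon^2}\Big)+\log\frac3\delta\Big)\Big(\frac{C\sigma}{\epsilon}\Big)^{\frac\alpha{\alpha-1}},$$

*then some learner achieves $\operatorname{dist}(0,\partial F(\hat w))\le11\epsilon$ with probability at least $1-\delta$.*

**Remark 10.** As in [12], the search is confined to a ball of radius of order $1/\epsilon$, but here the radius enters only through a logarithm. For $\alpha=2$ the rate is $\sqrt{d/n}$ up to logarithms, with no differentiability. The rate in [12] is $(d/n)^{1/4}$ for smooth losses. The two results are not directly comparable: [12] imposes its moment condition on the empirical distribution and analyzes efficient methods, while our learner searches a net.

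### 4.4 Summary of Results

Table 1 lists the sample bounds for $\alpha=2$ and constant $\delta$.

**Table 1.** Samples needed for a population (sub)gradient of norm $\epsilon$.

| Ref. | Problem | Dimension | Samples |
|---|---|---|---|
| [9] | convex, $L$-smooth | any | $\mathcal O(\sigma^2\epsilon^{-2}\log^3(LR/\epsilon))$ |
| [9] | convex, $L$-smooth | large | $\Omega(\sigma^2\epsilon^{-2})$ |
| [9] | convex | $d=1$ | independent of $L$ |
| Theorem 5 | convex or monotone, non-smooth | any | $\mathcal O(d\sigma^2\epsilon^{-2})$ |
| Theorem 7 | convex, $L$-smooth | any | $\Omega(\sigma^2\epsilon^{-2}(1+\log\min\{d,LR/\epsilon\}))$ |
| Theorem 9 | weakly convex, non-smooth | any | $\mathcal O(d\sigma^2\epsilon^{-2}\log(2+\rho\Delta/\epsilon^2))$ |

## 5 Conclusions

Near-stationary points of a convex population risk can be learned without smoothness in every finite dimension, even under heavy-tailed noise. No sample bound is free of both smoothness and dimension. Two quantitative gaps remain. The optimal dependence on the dimension lies between $\log d$ and $d$. For $\alpha=2$, the optimal power of $\log(LR/\epsilon)$ in dimension-free bounds lies between one and three.

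## 6 Auxiliary Lemmas

The first lemma collects standard facts. The others are proved in the Appendix.

**Lemma 11** ([15, Chapter 12]).

*(a) A monotone map $g:\mathbb R^d\to\mathbb R^d$ is locally bounded. If it is continuous, then $[g]=g$ and $w\mapsto w+g(w)$ is onto.*

*(b) A maximal monotone operator has a closed graph, convex values and a maximal monotone inverse. The closure of its range is convex. It is onto if its domain is bounded.*

*(c) The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other.*

The next two lemmas describe clipping and its behavior under smoothing. Let $\psi_s$ be a smooth probability density supported in $B_s$.

**Lemma 12.** *For monotone $g$, the operator $\mathcal C_\tau g$ is maximal monotone and has nonempty values. If $g$ is continuous, then $\mathcal C_\tau g$ is single-valued and continuous, and it equals $g(w)$ wherever $\|g(w)\|<\tau$.*

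**Lemma 13.** *Let $g$ be monotone, let $g_k=g*\psi_{1/k}$, and let $w_k\to w$ and $s_k\to0$.*

*(a) The sequence $g_k(w_k)$ is bounded, and its cluster points lie in $[g](w)$.*

*(b) If $v\in[g](y)$, then there are $y_k\to y$ with $g_k(y_k)\to v$.*

*(c) The cluster points of $((\mathcal C_\tau g_k)*\psi_{s_k})(w_k)$ lie in $\mathcal C_\tau g(w)$.*

For a family of maps $h(\cdot;z)$ with values in $B_\tau$, write

$$m(w)=\mathbb E_zh(w;z),\qquad V(w)=\mathbb E_z\|h(w;z)\|^2,\qquad h_S(w)=\frac1n\sum_{i=1}^nh(w;z_i).$$

**Lemma 14.** *Let each $g(\cdot;z)$ be continuous and monotone, and let Assumption 3 hold. Suppose that $\bar g$ is continuous and $(\tau/2)$-usable, and that $\beta\le\tau/32$. Put $h(\cdot;z)=\mathcal C_\tau g(\cdot;z)$. Then for every $w$:*

*(a) if $\|\bar g(w)\|\le\tau/2$, then $\|m(w)-\bar g(w)\|\le8\beta$;*

*(b) if $\|\bar g(w)\|>\tau/2$, then $\|m(w)\|\ge\tau/4$;*

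*(c) $V(w)\le\tau(4\|m(w)\|+10\beta)$.*

The last two lemmas replace uniform convergence. A function of $S$ has *degree at most $d$* if it is a finite sum of bounded functions, each depending on at most $d$ of the samples.

**Lemma 15.** *Fix $w$ and put $Y=n\|h_S(w)-m(w)\|/\tau$. If $q(S)\ge0$ has degree at most $d$, then for $0\le\gamma\le1/8$,*

$$\mathbb E[q\,e^{\gamma Y}]\le\exp\big(11d+32\gamma^2nV(w)/\tau^2\big)\,\mathbb E[q].$$

**Lemma 16.** *Let the maps $h(\cdot;z):\mathbb R^d\to B_\tau$ be monotone and $C^1$, with uniformly bounded Jacobians. Let $b$ be drawn as in Algorithm 1. Consider the inequality*

$$\|h_S(w)-m(w)\|\le\frac{V(w)}{8\tau}+\frac{22\beta}{\theta}.\tag{3}$$

*(a) At any fixed $w$, (3) fails with probability at most $\delta/3$.*

*(b) The probability that $h_S(w)+r(w)=b$ has a solution at which (3) fails is at most $\delta/3$.*

## A Proofs

### A.1 Proof of Theorem 5

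**Smooth approximation.** Put $g_k(\cdot;z)=g(\cdot;z)*\psi_{1/k}$. These maps are smooth and monotone. Their mean is $\bar g_k=\bar g*\psi_{1/k}$, and they satisfy Assumption 3 by Jensen's inequality.

Fix $y$ with $\operatorname{res}(y)<\beta$, and put $R=3\|y\|+6$. By Lemma 13(b), for all large $k$ there is a deterministic point $y_k$ with

$$\|y_k\|\le\|y\|+1,\qquad\|\bar g_k(y_k)\|\le\beta .$$

The condition on $n$ gives $\beta\le\theta\tau/1200$. So $\bar g_k$ is $(\tau/2)$-usable, and Lemma 14 applies to $g_k$.

Let $\tilde m_k$ and $\tilde V_k$ be the mean and second moment of $\mathcal C_\tau g_k(\cdot;z)$. Both are continuous, by Lemma 12 and dominated convergence. Define

$$h_k(\cdot;z)=\big(\mathcal C_\tau g_k(\cdot;z)\big)*\psi_{s_k}.$$

This family satisfies the hypotheses of Lemma 16. Its mean is $m_k=\tilde m_k*\psi_{s_k}$, and its second moment satisfies $V_k\le\tilde V_k*\psi_{s_k}$.

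Choose a deterministic $s_k\le1/k$ so small that $\|m_k-\tilde m_k\|\le\beta/8$ and $V_k\le\tilde V_k+\tau\beta/2$ on $B_R$. Lemma 14 then gives, on $B_R$,

$$V_k\le\tau(4\|m_k\|+11\beta),\tag{4}$$

$$\|m_k-\bar g_k\|\le9\beta\quad\text{wherever }\|\bar g_k\|\le\tau/2\text{ or }\|m_k\|\le\tau/8.\tag{5}$$

For the second case of (5), note that $\|m_k\|\le\tau/8$ implies $\|\tilde m_k\|<\tau/4$, and hence $\|\bar g_k\|\le\tau/2$.

**The good event.** The variable $\theta n\|b\|/\tau$ has the Gamma$(d,1)$ law, so $\mathbb E\exp(\theta n\|b\|/(2\tau))=2^d$. Hence $\|b\|\le2\beta/\theta$ with probability at least $1-\delta/3$.

Let $E_k$ be the event that this bound on $b$ holds, and that (3) holds for $h_k$ both at $y_k$ and at any solution of $h_{k,S}+r=b$. By Lemma 16, $\mathbb P(E_k)\ge1-\delta$. In the next two steps we work on $E_k$.

**Localization.** By (5) and (4), $\|m_k(y_k)\|\le10\beta$ and $V_k(y_k)\le51\tau\beta$. So (3) gives $\|h_{k,S}(y_k)\|\le23\beta/\theta$, and therefore $\|h_{k,S}(y_k)-b\|\le\lambda/2$.

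Put $G=h_{k,S}+r-b$. For $\|w\|=R$, monotonicity of $h_{k,S}$ yields

$$\langle G(w),w-y_k\rangle\ge\langle r(w),w-y_k\rangle-\frac\lambda2\|w-y_k\|\ge\lambda\Big(\frac R2-1-\frac32\|y_k\|\Big)>0 .$$

By Brouwer's theorem, the map sending $w$ to the projection of $w-G(w)$ onto $B_R$ has a fixed point $w_k$. It satisfies $\langle G(w_k),u-w_k\rangle\ge0$ for all $u\in B_R$. Taking $u=y_k$ shows that $w_k$ is an interior point. Hence $G(w_k)=0$.

**Absorbing the variance.** We have $\|h_{k,S}(w_k)\|\le\|b\|+\lambda\le52\beta/\theta$. By (3) and (4),

$$\|m_k(w_k)\|\le\frac{74\beta}\theta+\frac12\|m_k(w_k)\|+\frac{11}8\beta .$$

Thus $\|m_k(w_k)\|\le149\beta/\theta\le\tau/8$. Now (5) gives

$$\|\bar g_k(w_k)\|\le150\beta/\theta=C\beta.\tag{6}$$

**Passing to the limit.** With probability at least $\limsup_k\mathbb P(E_k)\ge1-\delta$, infinitely many $E_k$ occur. On this event, choose a subsequence of these indices along which the bounded sequences $w_k$, $\bar g_k(w_k)$ and $h_k(w_k;z_i)$ all converge. Call the limits $w$, $v$ and $v_i$.

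By Lemma 13(c), $v_i\in\mathcal C_\tau g(\cdot;z_i)(w)$. Also $r(w)+\frac1n\sum_iv_i=b$. So $w$ is the unique solution $\hat w$ in Algorithm 1. By Lemma 13(a) and (6), $v\in[\bar g](\hat w)$ and $\|v\|\le C\beta$. Since $\beta=\sigma(D/n)^{(\alpha-1)/\alpha}$, this is the claimed bound.

Finally, if $\epsilon\le\sigma$ and $n\ge D(C\sigma/\epsilon)^{\alpha/(\alpha-1)}$, then $n\ge C^2D\ge1200D/\theta$ and $C\beta\le\epsilon$. ∎

### A.2 Proof of Theorem 7

The losses below depend only on the first $k$ coordinates, so we work in $\mathbb R^k$. Put

$$p=(6\epsilon/\sigma)^{\alpha/(\alpha-1)}\le1,\qquad\mu=3\epsilon/L\le R/\sqrt k .$$

Draw $v$ uniformly from $\{\pm R/\sqrt k\}^k$. A sample is $z=(\eta,M,\eta Mv)$, where $\eta\sim\mathrm{Bernoulli}(p)$ and $M$ is an independent diagonal matrix with i.i.d. $\mathrm{Bernoulli}(1/2)$ entries. Define the convex loss

$$f(w;z)=\frac{3\epsilon\eta}{p}\sqrt{\|M(w-v)\|^2+\mu^2}.$$

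The risk $F$ is minimized at $v\in B_R$, and it is smooth with constant $3\epsilon/\mu=L$. Since $\|\nabla f\|\le3\epsilon\eta/p$, the $L^\alpha$ norm of the gradient noise is at most $3\epsilon p^{1/\alpha-1}+3\epsilon\le\sigma$. So the problem belongs to the stated class.

For $u=w-v$,

$$\langle\nabla F(w),u\rangle=3\epsilon\,\mathbb E\frac{\|Mu\|^2}{\sqrt{\|Mu\|^2+\mu^2}}\ge\frac{3\epsilon}2\cdot\frac{\|u\|^2}{\sqrt{\|u\|^2+\mu^2}}.$$

If $\|u\|\ge\mu$, this gives $\|\nabla F(w)\|\ge3\epsilon/(2\sqrt2)>\epsilon$. A successful output therefore satisfies $\|\hat w-v\|<R/\sqrt k$, so it has the sign of $v$ in every coordinate.

Call coordinate $j$ *hidden* if $\eta M_{jj}=0$ in all $n$ samples. Given the data, the sign of a hidden coordinate is uniform. Hence

$$\delta\ge\tfrac12\,\mathbb P(\text{some coordinate is hidden}).$$

The first coordinate is hidden with probability $(1-p/2)^n\ge e^{-np}$. This gives $np\ge\log\frac1{2\delta}$.

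Now suppose that $k\ge2$ and $np\le\frac12\log_2k$. By Markov's inequality, with probability at least $1/2$ at most $\log_2k$ samples have $\eta=1$. Given any such values of the $\eta$'s, the coordinates are hidden independently, each with probability at least $1/k$. Hence $\delta\ge(1-1/e)/4>1/8$, a contradiction. ∎

### A.3 Proof of Theorem 9

Let $\mathcal N$ be an $(\epsilon/\rho)$-net of $B_{\Delta/\epsilon}$ with $|\mathcal N|\le(1+2\rho\Delta/\epsilon^2)^d$. For $c\in\mathcal N$, the maps $g(w;z)+2\rho(w-c)$ are monotone and satisfy Assumption 3. The extension of their mean is $A_c(w)=\partial F(w)+2\rho(w-c)$. It is $\rho$-strongly monotone and so has a zero, which gives Assumption 1.

For each $c$, run Algorithm 1 on these maps with the same sample and with confidence parameter $\delta/|\mathcal N|$. Call the output $w_c$. Return the $w_c$ that minimizes $\|w_c-c\|$.

By Theorem 5 and a union bound, with probability at least $1-\delta$ we have $\operatorname{dist}(0,A_c(w_c))\le\epsilon$ for every $c$.

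Ekeland's principle gives $y\in B_{\Delta/\epsilon}$ with $\operatorname{dist}(0,\partial F(y))\le\epsilon$. Take $c\in\mathcal N$ within $\epsilon/\rho$ of $y$. Then $\operatorname{dist}(0,A_c(y))\le3\epsilon$. Strong monotonicity gives $\rho\|w_c-y\|\le4\epsilon$, and hence $\rho\|w_c-c\|\le5\epsilon$. The returned point $\hat w$ and its center $\hat c$ also satisfy this last bound. Therefore

$$\operatorname{dist}(0,\partial F(\hat w))\le\epsilon+2\rho\|\hat w-\hat c\|\le11\epsilon .\qquad∎$$

### A.4 Proof of Lemma 12

The claims are immediate if $g$ is not usable, so suppose that it is. By (1), $\mathcal C_\tau g$ is the inverse of $[g]^{-1}+N$, where $N$ is the normal cone operator of $B_\tau$. This sum is maximal monotone by Lemma 11(c). Its domain is bounded, so it is onto by Lemma 11(b). This proves the first claim.

Let $g$ be continuous, and let $v_1,v_2\in\mathcal C_\tau g(w)$ have multipliers $t_1,t_2$ in (1). Recall that $\|v_i\|=\tau$ whenever $t_i>0$. Monotonicity of $g$ then gives

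$$0\le-t_1\langle v_1,v_1-v_2\rangle-t_2\langle v_2,v_2-v_1\rangle\le-\tfrac12(t_1+t_2)\|v_1-v_2\|^2.$$

So either $v_1=v_2$, or $t_1=t_2=0$ and both equal $g(w)$. Thus $\mathcal C_\tau g$ is single-valued. It is bounded and has a closed graph, so it is continuous. If $\|g(w)\|<\tau$, then $t=0$ shows that its value at $w$ is $g(w)$. ∎

### A.5 Proof of Lemma 13

(a) Boundedness follows from Lemma 11(a). Fix $u$, and average the inequality $\langle g(w')-g(u),w'-u\rangle\ge0$ over the points $w'$ that define $g_k(w_k)$. In the limit, every cluster point $v$ satisfies $\langle v-g(u),w-u\rangle\ge0$.

(b) By Lemma 11(a) we can solve $y_k+g_k(y_k)=y+v$. Monotonicity gives $\|y_k-y\|\le\|v-g_k(y)\|$, so the sequence $y_k$ is bounded. By (a), a cluster point $(y',v')$ of $(y_k,g_k(y_k))$ satisfies $v'\in[g](y')$. It also satisfies $v'-v=y-y'$. Monotonicity of $[g]$ forces $y'=y$ and $v'=v$.

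(c) Suppose first that $g$ is not usable. The closure of the range of $[g]$ is convex and misses the interior of $B_\tau$. It contains the range of $g_k$. So $g_k$ is not usable either, and all the clipped maps vanish.

Otherwise, take $v_0\in[g](y_0)$ with $\|v_0\|<\tau$. By (b) there are $y_k\to y_0$ with $g_k(y_k)\to v_0$, so $g_k$ is usable for large $k$. Let $u_k\to w$ be any sequence, and let $v_k=\mathcal C_\tau g_k(u_k)$ have multiplier $t_k$. From $\langle v_k-g_k(y_k),u_k-t_kv_k-y_k\rangle\ge0$ we get

$$t_k\le\frac{2\|u_k-y_k\|}{\tau-\|g_k(y_k)\|}.$$

So $t_k$ is bounded. By (a), every cluster point $(v,t)$ of $(v_k,t_k)$ satisfies $v\in[g](w-tv)$ and $t(\tau-\|v\|)=0$. That is, $v\in\mathcal C_\tau g(w)$.

Since $u_k$ was arbitrary, $\operatorname{dist}(\mathcal C_\tau g_k(u),\mathcal C_\tau g(w))\to0$ uniformly over $\|u-w_k\|\le s_k$. The set $\mathcal C_\tau g(w)$ is closed and convex, so the claim follows by averaging. ∎

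### A.6 Proof of Lemma 14

(a) Write $\xi=g(w;z)-\bar g(w)$. By Lemma 12, $h(w;z)=g(w;z)$ unless $\|g(w;z)\|\ge\tau$. In that case $\|\xi\|\ge\tau/2$, and

$$\|h(w;z)-g(w;z)\|\le\tfrac32\tau+\|\xi\|\le4\|\xi\|.$$

Hence $\|m(w)-\bar g(w)\|\le4\sigma^\alpha(\tau/2)^{1-\alpha}\le8\beta$.

(b) Let $v=\mathcal C_{\tau/2}\bar g(w)$, so that $v=\bar g(u)$ with $u=w-tv$. Since $\|\bar g(w)\|>\tau/2$, we have $t>0$ and $\|v\|=\tau/2$. The map $m$ is monotone, and (a) applies at $u$. Therefore

$$\langle m(w),v\rangle\ge\langle m(u),v\rangle\ge\|v\|^2-8\beta\|v\|.$$

This gives $\|m(w)\|\ge\tau/2-8\beta\ge\tau/4$.

(c) In case (b), $V(w)\le\tau^2\le4\tau\|m(w)\|$. In case (a), use

$$\|h(w;z)\|\le\min\{\tau,\|g(w;z)\|\}\le\|\bar g(w)\|+\min\{\tau,\|\xi\|\}.$$

It follows that

$$V(w)\le2\|\bar g(w)\|^2+2\sigma^\alpha\tau^{2-\alpha}\le\tau(\|\bar g(w)\|+2\beta)\le\tau(\|m(w)\|+10\beta).\qquad∎$$

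### A.7 Proof of Lemma 15

We first prove a scalar bound. Let $t(z)$ have mean zero, variance $s^2$ and $|t|\le1/2$. Put

$$W=\Big|\sum_it(z_i)\Big|+\sum_it(z_i)^2 .$$

For $a\in[0,1]$, let $T_a$ be the averaging operator that keeps each sample with probability $a$ and redraws it otherwise, independently across samples. This operator is self-adjoint and preserves positivity.

**Resampling halves the exponent.** Put $\phi_\pm=e^{\pm t+t^2}$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\phi_\pm\le1\pm t+4t^2$. Hence

$$a\phi_\pm+(1-a)\mathbb E\phi_\pm\le\exp(\pm at+4at^2+4s^2).$$

We have $e^W\le\prod_i\phi_+(z_i)+\prod_i\phi_-(z_i)$, and $T_a$ acts on each product factor by factor. So for $a\le1/8$,

$$0\le T_ae^W\le2\exp(W/2+4ns^2).\tag{7}$$

**Interpolation.** Because $q$ has degree at most $d$, the value $T_aq(S)$ is a polynomial in $a$ of degree at most $d$. Lagrange interpolation at the nodes $a_j=j/(8d)$, $0\le j\le d$, gives $q=T_1q=\sum_j\ell_jT_{a_j}q$, where

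$$\sum_j|\ell_j|\le\sum_j\frac{(8d)^d}{j!\,(d-j)!}=\frac{(16d)^d}{d!}\le(16e)^d.$$

Self-adjointness, $q\ge0$ and (7) now give

$$\mathbb E[qe^W]=\sum_j\ell_j\,\mathbb E[q\,T_{a_j}e^W]\le2(16e)^de^{4ns^2}\,\mathbb E[qe^{W/2}].$$

By the Cauchy–Schwarz inequality, $\mathbb E[qe^{W/2}]^2\le\mathbb E[qe^W]\,\mathbb E[q]$. All these expectations are finite, so

$$\mathbb E[qe^W]\le4(16e)^{2d}e^{8ns^2}\,\mathbb E[q].\tag{8}$$

**From scalars to vectors.** Take a $1/2$-net of the unit sphere with at most $5^d$ points. For each $u$ in the net, put $t_u(z)=2\gamma\langle u,h(w;z)-m(w)\rangle/\tau$. Then $|t_u|\le1/2$, its variance is at most $4\gamma^2V(w)/\tau^2$, and $\gamma Y\le\max_u\sum_it_u(z_i)$. Sum (8) over the net and use $4\cdot5^d(16e)^{2d}\le e^{11d}$. ∎

### A.8 Proof of Lemma 16

Put $Y(w)=n\|h_S(w)-m(w)\|/\tau$, and define

$$K(w)=22d+\frac{160\,\theta^2nV(w)}{\tau^2},\qquad\Phi(w,S)=e^{\theta Y(w)-K(w)}.$$

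Since $160\theta=1/8$ and $\beta=\tau D/n$, the bound $\Phi(w,S)\le3/\delta$ implies (3). By Markov's inequality it suffices to show that $\Phi$ has expectation at most one at the point in question. For (a), this follows from Lemma 15 with $q=1$.

For (b), consider the map $G_S=h_S+r$. It is $C^1$ and injective. Its Jacobian matrix satisfies $\langle\nabla G_S(w)u,u\rangle>0$ for all $u\ne0$. Hence

$$J(w;S):=\det\Big(\nabla r(w)+\frac1n\sum_{i=1}^n\nabla h(w;z_i)\Big)>0 .$$

The determinant is linear in each of its $d$ columns. Expanding it shows that $J(w;\cdot)$ has degree at most $d$.

Let $\tilde w=G_S^{-1}(b)$ when this point exists. For every measurable $\Psi\ge0$, the substitution $b=G_S(w)$ and Tonelli's theorem give

$$\mathbb E\big[\Psi(\tilde w,S)\,\mathbf 1\{\tilde w\text{ exists}\}\big]=\int_{\mathbb R^d}\mathbb E_S\big[\Psi(w,S)\,\nu(G_S(w))\,J(w;S)\big]\,dw.\tag{9}$$

Fix $w$ and put $\nu_0=\nu(m(w)+r(w))$, which does not depend on $S$. By the triangle inequality,

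$$\nu_0e^{-\theta Y}\le\nu(G_S(w))\le\nu_0e^{\theta Y}.$$

Let $Q$ be the law of $S$ reweighted by $J(w;S)/\mathbb E_SJ(w;S)$. Jensen's inequality and Lemma 15 with $q=J(w;\cdot)$ yield

$$\frac{\mathbb E_S[e^{\theta Y}\nu(G_S(w))J]}{\mathbb E_S[\nu(G_S(w))J]}\le\frac{\mathbb E_Qe^{2\theta Y}}{\mathbb E_Qe^{-\theta Y}}\le\mathbb E_Qe^{2\theta Y}\cdot\mathbb E_Qe^{\theta Y}\le e^{K(w)}.$$

So at every $w$, the integrand in (9) with $\Psi=\Phi$ is at most the integrand with $\Psi=1$. Therefore

$$\mathbb E\big[\Phi(\tilde w,S)\,\mathbf 1\{\tilde w\text{ exists}\}\big]\le\mathbb P(\tilde w\text{ exists})\le1 .\qquad∎$$
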